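# A Short Proof of the Determinization Bound for Path Experts with Non-Additive Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

The on-line algorithms of Cortes, Kuznetsov, Mohri, and Warmuth (2015) for path experts determinize one weighted automaton per round. Their main theorem bounds the cost of this step, for counting-based losses, in terms of the number of distinct expert predictions. We give a short proof of the same bound that uses no string combinatorics and nothing specific to counting. It therefore also covers other rational losses and tropical losses. We further show that, for counting-based losses and a suitable composition filter, the cost is polynomial with no assumption on the predictions.

**Keywords:** on-line learning, path experts, non-additive losses, weighted determinization

## 1. Introduction

In prediction with expert advice, a learner competes with the best of a fixed set of experts. Randomized Weighted Majority (RWM) (Littlestone and Warmuth, 1994) and Follow-the-Perturbed-Leader (FPL) (Kalai and Vempala, 2005) have a regret that depends on the number of experts only through its logarithm. This makes them attractive in structured prediction, where the experts are the exponentially many paths of a graph. When the loss adds up along the edges, efficient algorithms are known (Takimoto and Warmuth, 2003; Kalai and Vempala, 2005; Koolen et al., 2010).

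Losses based on $n$-gram counts or on the edit-distance are not additive. Cortes, Kuznetsov, Mohri, and Warmuth (2015) represent such a loss by a weighted transducer $\mathcal U$. They extend RWM and FPL by computing, at each round, a deterministic weighted automaton that gives the loss of every path. Their main result (Theorem 3 in their paper) states that, for counting-based losses, this determinization takes time
$$O(\mathcal N\,|\mathcal U|\,|y_t|\,|\mathcal A_1|),$$
where $y_t$ is the target sequence, $\mathcal A_1$ the expert automaton, and $\mathcal N$ the number of distinct predictions. Their proof describes the states of a composed transducer through the factors of $y_t$ and associates a chain of factors to each subset of states. It then counts the chains with a suffix trie and counts the remainder weights separately. The tropical case is left open.

We know of no other proof of this bound. Cortes et al. (2019) avoid determinization by making the count-based gain, rather than its negative logarithm, additive on a larger automaton. Allauzen et al. (2010) optimize similar kernels over lattices in a batch setting. Baburin and Cotterell (2023) give general size bounds for determinization in terms of transition monoids.

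This paper proves the bound directly (Section 5). We keep one observation of Cortes et al. (2015): all elements of a subset lie over the same state $q$ of the expert automaton. We replace the rest of their argument with the following. Up to one filter bit, a weighted subset over $q$ is determined by the string predicted so far, *remainder weights included*. There are at most $\mathcal N$ such strings, since appending a common suffix turns them into distinct predictions. Each step of the construction takes one pass over an automaton of size $O(|\mathcal U||y_t|)$.

Cortes et al. (2015) also remark that a polynomial number of distinct path multiplicities should suffice in place of a polynomial $\mathcal N$. Section 6, which the main proof does not need, establishes this for the two-state composition filter and shows that the condition then always holds. Appendix A gives the limits of that remark. Their regret bound for FPL with rational losses (their Theorem 2) is a separate matter, and Appendix B shows that it does not hold as stated.

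We first recall the learning scenario (Section 2), the automata operations (Section 3), and the losses (Section 4).

## 2. Learning scenario

The experts are the accepting paths of an acyclic automaton with states $Q$, transitions $E$, and one initial state. As usual, every state is *useful*, that is, lies on an accepting path. At round $t$, each transition receives a label in $\Sigma\cup\{\epsilon\}$, where $\Sigma$ is a finite alphabet and $\epsilon$ the empty string. This defines an automaton $\mathcal A_t$ of size $|\mathcal A_t|=|\mathcal A_1|=|Q|+|E|$. Each expert predicts the string that labels its path. The learner selects an expert and then sees the target $y_t\in\Sigma^*$.

We fix a round and drop the index $t$. We write $\mathcal N$ for the number of distinct strings accepted by $\mathcal A$. For a path $\pi$ leaving the initial state, $x_\pi$ is its label and $q_\pi$ its destination. In complexity bounds, $|y|$ is read as $1$ if $y$ is empty.

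## 3. Semirings and weighted transducers

### 3.1. Definitions and properties

Weights belong to a semiring $(\mathbb S,\oplus,\otimes,\overline0,\overline1)$. This is either the probability semiring $(\mathbb R_+,+,\times,0,1)$, its isomorphic image under $-\log$ or $w\mapsto w^\eta$ with $\eta>0$, or the tropical semiring $(\mathbb R\cup\{+\infty\},\min,+,+\infty,0)$. In each of them, one can divide by any element other than $\overline 0$.

A weighted finite automaton (WFA) carries weights on its transitions and final states. Weights are $\otimes$-multiplied along a path and $\oplus$-added over the accepting paths with a given label. A weighted transducer is defined likewise, with an input and an output label $a{:}b$ on each transition. The size of either is its number of states plus its number of transitions. See Mohri (2009) for background.

### 3.2. Weighted transducer operations

The *projection* $\Pi$ erases input labels. The *composition* of two transducers is given by $(\mathcal T_1\circ\mathcal T_2)(x,x')=\bigoplus_z\mathcal T_1(x,z)\otimes\mathcal T_2(z,x')$. It is built on pairs of states, with a *filter* that selects one interleaving of the $\epsilon$-moves. Section 5.1 writes out the compositions we need.

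For a WFA without $\epsilon$-cycles, the *forward vector* of a string $x$ has one entry per state $r$. That entry is the total weight of the paths labeled with $x$ from the initial state to $r$. A non-zero vector $v$ is *normalized* by dividing it by a scalar $\nu(v)$ such that $\nu(c\otimes v)=c\otimes\nu(v)$. Mohri (1997) takes the $\oplus$-sum of the entries. Cortes et al. (2015) take the least non-zero entry, in the probability semiring.

*Determinization* (Mohri, 1997), denoted by $\mathrm{Det}$, builds the equivalent deterministic WFA whose states are the normalized non-zero forward vectors, also called *weighted subsets*. It starts from the vector of $\epsilon$, whose scalar is the initial weight. For each state found and each outgoing label, it computes the next vector, normalizes it, and looks it up in a table of known states. The scalar removed becomes the transition weight. The final weight of a state is the inner product of its vector with the original final weights.

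We use the standard cost model: operations on weights take constant time, and a table access takes time linear in the length of the key, as with hashing.

## 4. Non-additive losses

Let $\mathcal U$ be a weighted transducer with input and output alphabet $\Sigma$. Over the probability semiring, it defines the *rational loss* $-\log\mathcal U(y,x)$. Over the tropical semiring, it defines the *tropical loss* $\mathcal U(y,x)$. We assume only that no cycle of $\mathcal U$ consists entirely of $\epsilon{:}\epsilon$ transitions. This holds for the edit-distance transducer and for all the counting transducers of Cortes et al. (2015), whichever filter is used to build them.

## 5. Determinization of $\Pi(\mathcal Y\circ\mathcal U\circ\mathcal T)$

Let $\mathcal Y$ be the linear automaton accepting $y$. Let $\mathcal T$ be the transducer obtained from $\mathcal A$ by letting each transition $e$ output its own name $e$. All weights in both are $\overline1$. With $\mathcal M=\mathcal Y\circ\mathcal U\circ\mathcal T$, the WFA $\Pi(\mathcal M)$ assigns the weight $\mathcal U(y,x_\pi)$ to each expert $\pi$. The task is to determinize it.

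### 5.1. States and transitions of $\Pi(\mathcal M)$

This subsection only unfolds the definition of composition. The WFA $\mathcal B=\Pi(\mathcal Y\circ\mathcal U)$ has states $(p,u)$, where $0\le p\le|y|$ and $u$ is a state of $\mathcal U$. A transition of $\mathcal U$ with input $\epsilon$ leaves $p$ unchanged, and one with input $y[p+1]$ increments $p$. Hence
$$|\mathcal B|\le(|y|+1)\,|\mathcal U|.$$
Since $p$ is constant along a cycle, $\mathcal B$ has no $\epsilon$-cycle.

We compose $\mathcal B$ with $\mathcal T$ using the standard two-state filter (see Allauzen et al., 2011). The states of $\Pi(\mathcal M)$ are the triples $(r,q,s)$, with $r$ a state of $\mathcal B$, $q\in Q$, and a bit $s$ that is initially $0$. There are three kinds of transitions:

1. $(r,q,0)\xrightarrow{\epsilon/w}(r',q,0)$, for $r\xrightarrow{\epsilon/w}r'$ in $\mathcal B$;
2. $(r,q,s)\xrightarrow{e/w}(r',q',0)$, for $e=(q,a,q')\in E$ with $a\in\Sigma$, and $r\xrightarrow{a/w}r'$ in $\mathcal B$;
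3. $(r,q,s)\xrightarrow{e/\overline1}(r,q',1)$, for $e=(q,\epsilon,q')\in E$.

If $q$ and $r$ are final, then $(r,q,s)$ is final, with the final weight of $r$. When $\mathcal A$ has no $\epsilon$-label, the bit $s$ and the third kind of transition disappear.

### 5.2. Running-time complexity

**Theorem 1** *For any transducer $\mathcal U$ as in Section 4, over any of the semirings of Section 3.1, $\mathrm{Det}(\Pi(\mathcal M))$ has size at most $2\mathcal N|\mathcal A|$ and can be computed in time $O(\mathcal N|\mathcal U||y||\mathcal A|)$.*

**Proof** Let $v(x)$ be the forward vector of $x$ in $\mathcal B$. Any string that can be read from the initial state of $\Pi(\mathcal M)$ is a path $\pi$ of $\mathcal A$. Deleting the moves of the third kind turns a path labeled with $\pi$ into a path of $\mathcal B$ labeled with $x_\pi$, of the same weight. Each such path of $\mathcal B$ arises exactly once, since a move of the first kind cannot directly follow one of the third. The forward vector of $\pi$ is therefore
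$$v(x_\pi),\quad\text{placed on the states }(\,\cdot\,,q_\pi,s_\pi),\tag{1}$$
where $s_\pi$ is $1$ if $\pi$ ends with a transition labeled with $\epsilon$, and $0$ otherwise.

Fix $q\in Q$, and let $z$ label some path of $\mathcal A$ from $q$ to a final state. Whenever $q_\pi=q$, the string $x_\pi z$ is accepted by $\mathcal A$, so $x_\pi$ takes at most $\mathcal N$ values. By (1), at most $2\mathcal N$ weighted subsets lie over $q$. Each has at most one outgoing transition for each transition leaving $q$. Summing over $q$ gives the size bound.

To follow a transition $e$ labeled with $\epsilon$, we copy the current vector. To follow one labeled with $a\in\Sigma$, we make one pass over the $a$-transitions of $\mathcal B$ and then one pass over its $\epsilon$-transitions, in topological order. This takes time $O(|\mathcal B|)$, as do the initial vector, each normalization, each table access, and each final weight. The total is $O(\mathcal N|\mathcal A||\mathcal B|)=O(\mathcal N|\mathcal U||y||\mathcal A|)$. ■

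Theorem 3 of Cortes et al. (2015) is the case of a counting transducer over the log semiring. The tropical case gives the same bound for the determinization step of their algorithms FPTL and TRWM, in particular for the edit-distance.

Like the original theorem, Theorem 1 concerns the automaton built in one round. It does not bound the product of these automata over all rounds, which the learning algorithms also maintain.

## 6. Counting-based rational losses

For counting-based losses, the vector in (1) retains little information about $x_\pi$, and the assumption on $\mathcal N$ can be removed. We work in the probability semiring and normalize by the least non-zero entry. The results carry over to its isomorphic images.

### 6.1. Transducers for counting

Let $Z$ be a deterministic finite automaton with language $L(Z)$, and let $|x|_z$ be the number of occurrences of $z$ in $x$. The associated rational kernel (Cortes et al., 2004) is
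$$\mathcal U(y,x)=\sum_{z\in L(Z)}|y|_z\,|x|_z .$$

With the two-state filter, its transducer works in five phases, which we link by $\epsilon{:}\epsilon$ transitions. State 1 skips a prefix of $y$, with loops $a{:}\epsilon$. State 2 skips a prefix of $x$, with loops $\epsilon{:}a$. A copy of $Z$ with labels $a{:}a$ then matches a word of $L(Z)$. State 4 skips the rest of $y$, and the final state 5 skips the rest of $x$. All weights are 1. We take this transducer as $\mathcal U$ and keep only the useful states of $\mathcal B$.

The *multiplicity* of a string at a state is the number of paths with that label from the initial state to that state. Let $K$ be the largest number of distinct multiplicities, zero included, at a state of $\Pi(\mathcal M)$.

Let $d\ge1$ bound the length of the factors of $y$ that can be read from the initial state of $Z$. One can always take $d=|y|$. One can take $d=|\mathcal U|$ if $Z$ is acyclic, and $d=n$ for $n$-grams.

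### 6.2. Subsets constructed by $\mathrm{Det}(\Pi(\mathcal M))$

We will identify each subset with a state of a pattern-matching automaton together with a counter. This pairing is familiar in pattern statistics (see Marschall et al., 2010).

We use the following result of Aho and Corasick (1975). Given words of total length $m$, one can compute in time $O(m)$ the trie of their set of prefixes $F$, together with the *failure link* from each non-empty $g\in F$ to its longest proper suffix in $F$.

**Theorem 2** *In the setting of Section 6.1, $\mathrm{Det}(\Pi(\mathcal M))$ can be computed in time $O(Kd|y||\mathcal A|)$, which is $O(K|\mathcal U||y||\mathcal A|)$ if $Z$ is acyclic. Moreover, $K=O(d|y||\mathcal A|)$. The time is thus polynomial for every $Z$ and every $\mathcal A$.*

**Proof** Let $F$ be the set of prefixes of the factors of $y$ accepted by $Z$, so that $|F|\le 1+d|y|$. If $F$ is empty, then $\mathcal B$ is empty and there is nothing more to compute. Otherwise, let $f(x)$ be the longest suffix of $x$ in $F$, and let $c(x)=\mathcal U(y,x)$. The entries of $v(x)$ at the useful states are as follows.

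| State | Entry |
|---|---|
| $(p,1)$ | $1_{x=\epsilon}$ |
| $(p,2)$ | $1$ |
| $(p,u)$, $u$ a state of $Z$ | the number of common suffixes of $x$ and $y[1..p]$ that lead to $u$ in $Z$ |
| $(p,4)$ | the number of occurrences in $y[1..p]$ of suffixes of $x$ that are in $L(Z)$ |
| $(\lvert y\rvert,5)$ | $c(x)$ |

These are integers bounded by $(d+1)(|y|+1)(|x|+1)$. By (1), this gives the bound on $K$. Some entry equals 1, so normalization has no effect.

Every suffix counted in the third or fourth row belongs to $F$, and is thus a suffix of $f(x)$. Hence the triple $(1_{x=\epsilon},f(x),c(x))$ determines $v(x)$.

Conversely, $v(x)$ determines this triple. Its first and last components are entries of $v(x)$. For the second, take $g\in F$. Choose an occurrence of $g$ in $y$ that extends to an accepted factor, let $p$ be its end position, and let $u$ be the state of $Z$ reached by $g$. Then $(p,u)$ is useful. If $g$ is the $k$th shortest suffix of $y[1..p]$ leading to $u$, then $g$ is a suffix of $x$ exactly when the entry at $(p,u)$ is at least $k$.

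By (1), the states of $\mathrm{Det}(\Pi(\mathcal M))$ can therefore be identified with the tuples
$$\big(q_\pi,\ s_\pi,\ 1_{x_\pi=\epsilon},\ f(x_\pi),\ c(x_\pi)\big).$$
All transitions have weight 1, and the final weight is $c(x_\pi)$ when $q_\pi$ is final. Since $c(x_\pi)$ is the multiplicity of $\pi$ at $((|y|,5),q_\pi,s_\pi)$, at most $4K|F|$ tuples lie over each $q$. The size is thus $O(K|F||\mathcal A|)$.

It remains to compute each transition in constant time. Let $h(g)$ be the sum of $|y|_z$ over the suffixes $z\in L(Z)$ of $g$. Then $c(\epsilon)=h(\epsilon)$ and, since $F$ is closed under taking prefixes,
$$f(xa)=f(f(x)a),\qquad c(xa)=c(x)+h(f(xa)).\tag{2}$$
Run $Z$ from each position of $y$ and insert the longest accepted factor found into a trie. This yields $F$, the counts $|y|_z$ of its accepted words, and the failure links, in time $O(d|y|)$.

Now process the words $g\in F$ by increasing length, the case $g=\epsilon$ being immediate. If the failure link of $g$ points to $g'$, then $h(g)=h(g')+1_{g\in L(Z)}|y|_g$. Also, $f(ga)$ is $ga$ if $ga\in F$, and $f(g'a)$ otherwise. Tabulating these values for the symbols $a$ that appear in $\mathcal A$ takes time $O(|F||\mathcal A|)$. Each update (2) then takes constant time. ■

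## 7. Conclusion

The determinization bound for path experts holds because a weighted subset is determined by a state of the expert automaton, a filter bit, and a prefix of a prediction. The argument is the same for rational and tropical losses. For counting-based losses with the two-state filter, the prefix can be replaced by one factor of the target and one counter, which gives a polynomial bound with no assumption on the predictions.

## Appendix A. Limits of bounds based on multiplicities

Theorem 1 allows any $Z$ and any filter inside $\mathcal U$. The following examples show that neither freedom survives when $\mathcal N$ is replaced by $K$. The *full chain* of length $m$ has states $0,\dots,m$ and one transition from $i-1$ to $i$ for each symbol of $\Sigma$. It accepts $\Sigma^m$.

### A.1. The three-state filter

With the three-state filter, $\mathcal U$ reads the rest of $y$ and the rest of $x$ in lockstep after a match, and then finishes the longer one. Take $\Sigma=\{a,b\}$, $L(Z)=\{a\}$, $y=ab^n$, and the full chain of length $n$. Given its label and its destination, a path is determined by the position of the match in $x$, if there is one. Hence $K=O(n)$.

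For $0\le j<n$, the state of $\mathcal B$ reached after $j$ lockstep moves following the match is useful. For $x\in\Sigma^n$, its entry in $v(x)$ is non-zero exactly when $x[n-j]=a$. The $2^n$ forward vectors thus have distinct supports, and determinization creates at least $2^n$ states.

### A.2. Cyclic pattern automata

Return to the transducer of Section 6.1. Take $\Sigma=\{a,b,0,1\}$, $L(Z)=\{0\}\cup\{a,b\}^*1$, $y=0a^nb^n1$, and the full chain of length $4n$. Each word of $L(Z)$ occurs at most once in $y$, and at most one such word starts at any position of $x$. Thus $c(x)\le|x|$, all entries of $v(x)$ are $O(n)$, and $K|\mathcal U||y||\mathcal A|=O(n^3)$.

For $1\le i,j,k\le n$, each of the last $n$ states of the chain is reached by a string $x\in a^*0^ka^ib^j$. This string has $f(x)=a^ib^j$ and $c(x)=k$. By the proof of Theorem 2, determinization creates at least $n^4$ states.

## Appendix B. The regret bound for FPRL

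Let $R$ be the path–transition incidence matrix of the expert automaton, $R^\dagger$ its pseudo-inverse, $n$ its number of columns, and $D$ the $\ell_1$-diameter of its set of rows. Let $\ell_t$ be the vector of expert losses at round $t$, let $A=\max_t\|R^\dagger\ell_t\|_1$, and let $L_{\min}$ be the total loss of the best expert. For rational losses, Theorem 2 of Cortes et al. (2015) bounds the expected regret of their algorithm FPRL by
$$4\sqrt{DAL_{\min}(1+\log n)}+16DA(1+\log n).\tag{3}$$

Its proof translates the law of the path perturbations by $\ell_t$. That law is supported on the range of $R$, which need not contain $\ell_t$ when the loss is non-additive. The bound itself also fails.

**Proposition 3** *There exist an expert automaton, a rational loss, and a horizon $T$ such that every learner has expected regret larger than (3) on some sequence $y_1,\dots,y_T$.*

**Proof** Take the full chain of length $k$ over $\Sigma=\{-1,+1\}$, so that $n=D=2k$. For $x,y\in\Sigma^k$, let $\mathcal U(y,x)$ be $\exp(-1)$ if $x=y$ and $1$ otherwise. A two-state transducer that records whether a mismatch has occurred computes this function. The loss is $1_{x=y}$.

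The range of $R$ consists of the affine functions on $\Sigma^k$. The orthogonal projection of the loss vector $\ell$ of a target $y$ onto this range is $x\mapsto2^{-k}(1+\sum_i x[i]y[i])$. This equals $Rw$, where $w$ gives the transition of stage $i$ with label $\sigma$ the value
$$w(i,\sigma)=2^{-k}\big(1/k+\sigma\,y[i]\big).$$
A vector in the kernel of $R$ takes a common value $\gamma_i$ on both transitions of stage $i$, with $\sum_i\gamma_i=0$. It is therefore orthogonal to $w$. Hence $R^\dagger\ell=w$, and $A=\|w\|_1=2k\,2^{-k}$ for every sequence of targets.

Draw $T=2^k-1$ targets independently and uniformly from $\Sigma^k$. Some string is never drawn, so $L_{\min}=0$. Every learner has expected loss $2^{-k}$ per round, so its expected regret is at least $1-2^{-k}$ on some sequence. On the other hand, (3) equals $64k^22^{-k}(1+\log 2k)$, which is less than $1/2$ for $k=20$. ■
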